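\documentclass[12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title[Irreducible Emergence in Networks]{Irreducible Emergence in Networks with Two Kinds of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A large networked system is usually understood by replacing it with a small one that has the same macroscopic response. We show that this can be impossible even when the response has finite order. We consider stable undirected networks with nonnegative weights and two kinds of linear agents. The two nodal transfer functions have small gain, are positive on the nonnegative real axis, and either differ by a delay or have large consecutive relative degrees. We construct a response, rational in the two nodal transfer functions, that is reached in the thermodynamic limit but is not a limit of networks of bounded size. A vanishing fraction of agents of the second kind is enough to produce it. We then consider three classes of rational responses: those of finite networks, those that require the thermodynamic limit, and those that networks cannot approach. We prove that membership in each class is undecidable, even when the order is bounded. The case of identical agents remains open.
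\end{abstract}

\maketitle

\section{Introduction}

Whether a large assembly of simple units can do something that no small assembly can is an old question in physics \cite{anderson}. It is also a practical question in network science, where large systems are routinely replaced by one effective node or by a few \cite{gao,laurence}. Angulo, Lippner, Liu and Barab\'asi \cite{angulo} made it precise for identical linear agents on an undirected network. They measured macroscopic behavior by the \emph{mean sensitivity}, the transfer function from a common input to the average activity. They called its thermodynamic limit new if a single node cannot reproduce it, and used this test to sort architectures into two sensitivity classes. They left open what heterogeneous node dynamics do to this classification.

Behavior that one node cannot reproduce may still be the behavior of two nodes, or of ten. The stronger question is whether the thermodynamic limit can produce behavior that \emph{no finite network} has. For responses of infinite order, such as those with a continuous spectrum, the answer is trivially yes. For responses of finite order, linear realization theory sees no obstruction, and one might expect a finite network to exist.

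Here we show that this expectation fails for suitable pairs of agents, for example an oscillator and a delayed copy of it. We construct a response of finite order that large unweighted networks approach uniformly in frequency, and that no stable undirected network with nonnegative weights reproduces. We then prove that no algorithm can tell whether a given response belongs to a finite network, whether it requires the thermodynamic limit, or whether it is attainable at all. Both results follow from one theorem, which turns an orbit of a piecewise affine map into a response. A network with that response needs a separate node for each point of the orbit.

Undecidable macroscopic properties are known for lattice systems \cite{gu,cubitt}. There the geometry is given and the computation is written into the local interaction, as in the domino problem \cite{berger}. In our setting the agents are fixed and linear, and the network is arbitrary. For dense graphs, finitely many subgraph densities can force infinitely many types of nodes \cite{ls}, and inequalities between densities are undecidable \cite{hn,brw}. Those constructions count subgraphs with cycles. The mean sensitivity counts only walks, whose binomial inequalities have a complete description \cite{br}. For directed positive systems, it is classical that a rational transfer function with nonnegative impulse response may have no positive realization \cite{bf}. The standard examples use non-real eigenvalues, which a symmetric interaction matrix does not have. The closest analogue of our results that we know is Slofstra's theorem that the set of quantum correlations is not closed \cite{slofstra}. Forcing an infinite geometric sequence by a balance condition is an idea that appears, in that setting, in \cite{cs}.

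\section{Model}

Consider $N$ agents, each of kind $1$ or kind $2$. An isolated agent of kind $c$ has transfer function $f_c(s)$. In the Laplace domain, the activities $x_i$ and the macroscopic output $\bar x$ respond to an input $u$ according to
\[
x_i=f_{c(i)}(s)\Big(\sum_j a_{ij}x_j+v_iu\Big),\qquad \bar x=\sum_i v_ix_i .
\]
A \emph{weighted network} consists of the kinds $c(i)$, a symmetric matrix $A=(a_{ij})$ with nonnegative entries (loops are allowed), and a unit vector $v$ with nonnegative entries. Let $P_c$ be the coordinate projection onto the agents of kind $c$, and let $F=f_1P_1+f_2P_2$. The network is \emph{stable} if $I-F(s)A$ is invertible whenever $\operatorname{Re}s\ge0$. Its mean sensitivity is
\begin{equation}\label{series}
\bar S=v^T(I-FA)^{-1}Fv=\sum_{k\ge0}\ip{v}{F(AF)^kv}.
\end{equation}
We also regard the right side as a power series in two variables $f_1,f_2$.

A \emph{plain network} is a simple graph, with $A$ equal to its adjacency matrix divided by its mean degree $\kappa$, and $v=N^{-1/2}(1,\dots,1)^T$. This is the model of \cite{angulo} with unit weights and two kinds of agents.

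Weighted networks include the reduced models of plain ones. Suppose that the nodes of a plain network fall into classes of sizes $N_1,\dots,N_r$, and that nodes in the same class have the same kind and the same number of neighbors in each class. Restricting $A$ to the vectors that are constant on classes gives a weighted network on $r$ nodes, with $v_j=\sqrt{N_j/N}$ and the same mean sensitivity. A lower bound on the size of weighted networks is therefore also a lower bound on the number of such classes.

We call the pair $(f_1,f_2)$ \emph{admissible} if both functions are analytic with modulus at most $1/10$ on $\operatorname{Re}s\ge0$, both are positive on $[0,\infty)$, and one of the following holds:
\begin{enumerate}
\item[(i)] $f_1$ is rational and strictly proper, and $f_2(s)=e^{-\tau s}f_1(s)$ for some $\tau>0$;
\item[(ii)] $f_1$ and $f_2$ are rational, with relative degrees $q$ and $q+1$ for some $q\ge q_0$.
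\end{enumerate}
The constant $q_0$ is supplied by the theorems below. Case (i) includes first-order agents and damped oscillators of small gain. An example of (ii) is $f_1=(s+2)^{-q}$, $f_2=(s+2)^{-q-1}$.

\section{Results}

We say that a response has \emph{finite order} if it equals $R(f_1(s),f_2(s))$ for a rational function $R$. In case (ii) this is an ordinary rational transfer function. A sequence of stable weighted networks \emph{approaches} a response if its mean sensitivities converge to it at every real $s\ge0$. We distinguish three sensitivity classes. A response is
\begin{itemize}
\item \emph{reducible} if it is the mean sensitivity of a stable weighted network;
\item \emph{irreducible} if some sequence approaches it, and $N\to\infty$ along every such sequence;
\item \emph{unattainable} if no sequence approaches it.
\end{itemize}

\subsection{Irreducible behavior and undecidability}

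Our first result is that the second class contains responses of finite order.

\begin{theorem}\label{emerge}
There are a constant $q_0$ and a rational function $R\in\mathbb Q(f_1,f_2)$ such that, for every admissible pair, the response $R(f_1(s),f_2(s))$ is irreducible. It is the limit, uniformly on $\operatorname{Re}s\ge0$, of the mean sensitivities of stable plain networks in which the fraction of agents of kind $2$ tends to zero.
\end{theorem}

One would like a criterion that assigns a response to its class. Our second result is that no computable criterion exists.

\begin{theorem}\label{undec}
There are a constant $q_0$ and a computable sequence $R_1,R_2,\dots$ in $\mathbb Q(f_1,f_2)$, of bounded degree, such that the following holds for every admissible pair.
\begin{enumerate}
\item[(a)] Each $R_e$ is reducible, irreducible or unattainable.
\item[(b)] Membership of $R_e$ in each class is undecidable. Moreover, no decidable set of indices contains all the indices of one class and none of another.
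\item[(c)] For reducible $R_e$, the size of the smallest stable weighted network with response $R_e$ is not bounded by any computable function of $e$.
\end{enumerate}
\end{theorem}

\subsection{Responses that encode orbits}

A \emph{box} is a product of compact intervals with rational endpoints, some of which may be single points. A \emph{box system} consists of a finite disjoint union of boxes $K\subset\mathbb R^d$ and a map $T:K\to\mathbb R^d$ that is affine, with rational coefficients, on each box.

\begin{theorem}\label{orbit}
From a box system $(K,T)$ and a rational point $z_0\in K$ one can compute an integer $q_0$ and a function $R\in\mathbb Q(f_1,f_2)$. Both $q_0$ and the degree of $R$ are bounded independently of $z_0$. For every admissible pair the following holds.
\begin{enumerate}
\item[(a)] If the orbit $z_0,Tz_0,T^2z_0,\dots$ leaves $K$, then $R$ is unattainable.
\item[(b)] Suppose that the orbit stays in $K$, and let $O$ be its set of points. Then $R$ is a uniform limit of stable plain networks as in Theorem~\ref{emerge}. Every sequence that approaches $R$ has $\liminf N\ge|O|$.
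\item[(c)] If the orbit stays in $K$ and $O$ is finite, then $R$ is reducible.
\end{enumerate}
\end{theorem}

The proof, given in the Supplementary information, has three steps. We first express the orbit as the solution of a balance condition between two probability measures. We then build a network with many inputs, the \emph{core}, whose response forces this balance. Additional nodes cancel every other trace of the orbit, so the response has finite order and can be computed without following the orbit. Finally we attach a \emph{comb}, a tree of agents of both kinds. It makes the many inputs of the core recoverable from one input and one output, in every network that has the same response.

\begin{proof}[Proof of Theorem~\ref{emerge}]
Apply Theorem~\ref{orbit}(b) to $K=[0,1]$, $Tz=z/2$ and $z_0=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{undec}]
Fix a Turing machine that, on input $e$, simulates the $e$-th program on input $e$ while counting its steps. If the output is $0$, the machine halts. If the output is $1$, it enters a finite cycle of configurations. In all other cases it counts forever.

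We use the standard encoding of machines by affine maps \cite{moore,kcg}. Let the alphabet be $\{0,\dots,k-1\}$, with blank $0$, and encode a half-tape $(\sigma_1,\sigma_2,\dots)$ by $\sum_j2\sigma_j(2k)^{-j}$. A configuration becomes a point of $\mathbb R^3$, given by the number of its state and its two half-tapes. This encoding is injective. Half-tapes that begin with $\sigma$ lie in $[2\sigma/(2k),(2\sigma+1)/(2k)]$, and these intervals are disjoint. Take one box for each non-halting state and each pair of first symbols. One step of the machine is affine on each box.

Let $R_e$ be the function given by Theorem~\ref{orbit} for the initial configuration with input $e$. It is unattainable if the output is $0$, reducible if the output is $1$, and irreducible otherwise. This proves (a). The sets of $e$ with outputs $0$, $1$ and $2$ are pairwise recursively inseparable, which proves (b). A computable bound in (c) would bound $|O|$ whenever the orbit is finite and stays in $K$. We could then decide reducibility by running the machine for a known number of steps, contrary to (b).
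\end{proof}

\section{Outlook and concluding remarks}

With two admissible kinds of agents, the order of a macroscopic response does not control the number of classes of nodes needed to produce it. At a fixed order, this number can be infinite, or finite and beyond any computable bound. The obstruction comes from the signs of the weights. Our construction shows that each of these responses belongs to a network of bounded size in which some weights may be negative. Thus a reduced linear model exists, but it need not be a network of the original type.

Our plain networks are highly heterogeneous: almost all nodes belong to one class, which communicates through hubs with a small structured part. We make no claim about standard random architectures. The main open case is that of identical agents. We do not know whether every attainable response of finite order is then reducible. The comb needs the second kind of agent, both to separate walks of equal length and to isolate nonnegative vectors. Pairs of low order without delay, such as a first-order agent and an oscillator, are also not covered.

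\section*{Supplementary information}

\subsection*{S1. Balanced pairs}

Fix $K$, $T$ and $z_0$. Add an isolated point $\star$ to $K$ and call the result $K_\star$. We treat $\star$ as one more box. Let $V$ be the finite-dimensional space of functions on $K_\star$ that are affine on each box. It contains the indicator of each box, and it separates points. Define two subsets of $K_\star^3$:
\begin{align*}
\Omega_+&=\{(Tz,z,z):z\in K,\ Tz\in K\}\cup\{(z_0,\star,\star)\},\\
\Omega_-&=\{(z,z,\star):z\in K\}\cup\{(z,\star,z):z\in K\}.
\end{align*}
A \emph{balanced pair} consists of probability measures $\mu_+$ on $\Omega_+$ and $\mu_-$ on $\Omega_-$ whose $i$-th marginals agree for $i=1,2,3$.

\begin{lemma}\label{balance}
A balanced pair exists if and only if the orbit of $z_0$ stays in $K$. In that case every balanced pair has at least $|O|$ atoms in $\mu_+$. There is then a balanced pair carried by a countable set, and by a finite set if $O$ is finite.
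\end{lemma}

\begin{proof}
Given a balanced pair, let $p$ be the restriction to $K$ of the second marginal of $\mu_+$. It is carried by $\{z:Tz\in K\}$. Comparing second and third marginals on $K$ shows that each of the two parts of $\mu_-$ is a copy of $p$. Hence $p$ has mass $1/2$, and the first marginals give
\[
2p=T_*p+\tfrac12\delta_{z_0}.
\]
So $z_0$ is an atom of $p$. Whenever $z$ is an atom, $Tz$ lies in $K$ and is also an atom. Thus the whole orbit lies in $K$ and consists of atoms.

Conversely, if the orbit stays in $K$, then $p=\sum_{t\ge0}2^{-t-2}\delta_{T^tz_0}$ solves the displayed equation. Together with mass $1/2$ at $(z_0,\star,\star)$, it defines a balanced pair.
\end{proof}

Each of $\Omega_\pm$ is the common zero set of a finite family $\Psi_\pm$ of functions of the form $\ell_1(z_1)+\ell_2(z_2)+\ell_3(z_3)$, where $\ell_i\in V$ have rational coefficients. Both families contain the indicator of $z_1=\star$. For $\Omega_-$ we add the equations
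\[
\ell(z_1)+\ell(\star)=\ell(z_2)+\ell(z_3),
\]
where $\ell$ runs over a basis of $V$. For $\Omega_+$ we add $\ell(z_2)=\ell(z_3)$ and the $d$ coordinates of $z_1=Tz_2$. Here we set $T\star=z_0$ and give $\star$ the coordinates $0$. We scale all these functions so that $|\psi|\le1$ on $K_\star^3$.

\subsection*{S2. The core}

Let $Z\subset K_\star$ consist of $\star$ and, in each box, the points all of whose coordinates are endpoints or midpoints of the defining intervals. Let $\nu_0$ be the uniform measure on $Z$. Its inner product is nondegenerate on $V$. Let $\pi(z,z')$ be the reproducing kernel of $V$ for this inner product. Compute a rational $B\ge1$ with $|\pi|\le B$, and put $\varepsilon=1/(10|Z|B^3)$.

The next lemma hides a pair of measures inside a distribution whose relevant statistics do not depend on the pair.

\begin{lemma}\label{hide}
Let $\mu_+,\mu_-$ be probability measures on a countable subset of $K_\star^3$ with the same three marginals. There is a random element $(z_1,z_2,z_3,\alpha,\beta)$ of $K_\star^3\times\{0,1\}^2$ such that, for $\ell,\ell'\in V$ and $i\ne j$,
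\begin{equation}\label{stats}
\begin{gathered}
\E[\ell(z_i)\ell'(z_i)]=\int\ell\ell'\,d\nu_0,\qquad
\E[\ell(z_j)\mid z_i]=\int\ell\,d\nu_0,\\
\E[\alpha\mid z_i]=\E[\beta\mid z_i]=\tfrac12,\qquad
\E[\alpha\beta]=\tfrac12-\varepsilon .
\end{gathered}
\end{equation}
The law of $(z_1,z_2,z_3)$ is $\mu_+$ given $(\alpha,\beta)=(1,0)$, and $\mu_-$ given $(\alpha,\beta)=(0,1)$. The random element takes countably many values, and finitely many if $\mu_\pm$ have finite support.
\end{lemma}

\begin{proof}
Quadratic Lagrange interpolation in each coordinate gives functions $\lambda_y$, for $y\in Z$, with $|\lambda_y|\le1$ and $\psi=\sum_y\psi(y)\lambda_y$ for every product $\psi=\ell\ell'$. Let $m_i$ be the common $i$-th marginal, and put
\[
\nu_i=\nu_0+\frac1{|Z|}\Big(m_i-\sum_{y\in Z}\Big(\int\lambda_y\,dm_i\Big)\delta_y\Big).
\]
This is a probability measure with $\nu_i\ge m_i/|Z|$. It induces the same inner product on $V$ as $\nu_0$. Let $\nu=\nu_1\otimes\nu_2\otimes\nu_3$.

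For $\mu=\mu_\pm$ define, on the atoms of $\nu$,
\[
D_0(z)=\sum_y\mu(y)\prod_{j=1}^3\pi(z_j,y_j),\qquad
D_i(z)=\frac1{\nu_i(z_i)}\sum_{y:\,y_i=z_i}\mu(y)\prod_{j\ne i}\pi(z_j,y_j),
\]
and set $\widetilde\mu=D_1+D_2+D_3-2D_0$. Then $|\widetilde\mu|\le5|Z|B^3=1/(2\varepsilon)$.

Consider $\psi=\chi(z_1)\ell(z_2)\ell'(z_3)$, with $\chi$ bounded and $\ell,\ell'\in V$. The reproducing property gives $\int\psi D_1\,d\nu=\int\psi\,d\mu$. The integrals against $D_2$, $D_3$ and $D_0$ are equal to one another: each is obtained from $\int\psi\,d\mu$ by replacing $\chi$ with its projection onto $V$ in $L^2(\nu_1)$. Therefore
\begin{equation}\label{cancel}
\int\psi\,\widetilde\mu\,d\nu=\int\psi\,d\mu .
\end{equation}
The same holds when the arbitrary factor $\chi$ is in another coordinate.

On the four events $(\alpha,\beta)=(1,0),(0,1),(1,1),(0,0)$, place the nonnegative measures
\[
\varepsilon\mu_+,\qquad \varepsilon\mu_-,\qquad
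(\tfrac12-\varepsilon\widetilde\mu_+)\nu,\qquad
(\tfrac12-\varepsilon\widetilde\mu_-)\nu,
\]
respectively. By \eqref{cancel}, their sum integrates each such $\psi$ as $\nu$ does. This gives the first line of \eqref{stats}. On $\{\alpha=1\}$ the $i$-th marginal is $\nu_i/2$. The same is true on $\{\beta=1\}$, because $\mu_+$ and $\mu_-$ have the same marginals. Finally, the third measure has mass $\frac12-\varepsilon$.
\end{proof}

The \emph{core} is the operator $C$ on $H_0\oplus H_1\oplus H_2\oplus H_3$ given by
\[
C(\psi,\chi_1,\chi_2,\chi_3)=
\Big(\sum_{i=1}^3\chi_i(z_i),\ \E[\psi\mid z_1],\ \E[\psi\mid z_2],\ \E[\psi\mid z_3]\Big).
\]
Here $H_0$ is $L^2$ of the law in Lemma~\ref{hide}, and $H_i=L^2(\nu_i)$ for $i=1,2,3$. In the orthonormal basis of normalized indicators of atoms, $C$ is a countable symmetric matrix with nonnegative entries, and $\|C\|\le\sqrt3$.

Let $V_0$ be the span of $\alpha$, $\beta$ and the functions $\ell(z_i)$, and let $V_1=V_2=V_3=V$. By \eqref{stats}, the space $\mathcal V=V_0\oplus V_1\oplus V_2\oplus V_3$ is invariant under $C$. Its inner product and the action of $C$ on it are rational, and they do not depend on $\mu_\pm$.

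We next choose a finite spanning family of \emph{ports} in each $V_i$. For $i=1,2,3$, take the indicator $1_Q$ of every box $Q$. For each coordinate $z^{(k)}$, with range $[l,r]$ on $Q$, take also $1_Q\cdot(z^{(k)}-l)$ and $1_Q\cdot(r-z^{(k)})$. For $V_0$, take these same functions of $z_1$, of $z_2$ and of $z_3$, together with
\[
\alpha,\quad1-\alpha,\quad\beta,\quad1-\beta,
\]
and
\begin{equation}\label{bigM}
1-\alpha+\beta\pm\psi\quad(\psi\in\Psi_+),\qquad
1+\alpha-\beta\pm\psi\quad(\psi\in\Psi_-).
\end{equation}
Multiply each family by a positive rational number so that its absolute values sum to at most $1$ everywhere. Then add to it one minus its sum. Each family now sums to the constant $1$.

List all ports as $g_1,\dots,g_m$, and let $I_i$ index those in $V_i$. The number $m$ does not depend on $z_0$. The moments
\[
M_j(a,a')=\ip{g_a}{C^jg_{a'}}
\]
do not depend on $\mu_\pm$. If $\mu_\pm$ is a balanced pair, then every port is a nonnegative vector. Indeed, $1-\alpha+\beta\ge1$ unless $(\alpha,\beta)=(1,0)$, and on that event every $\psi\in\Psi_+$ vanishes. The case of $\Psi_-$ is symmetric.

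\begin{lemma}\label{rigid}
Suppose that a sequence of finite symmetric matrices $C'$ and vectors $g'_1,\dots,g'_m$, all with nonnegative entries, satisfies
\[
\ip{g'_a}{(C')^jg'_{a'}}\longrightarrow M_j(a,a')\qquad(j=0,1,2).
\]
Then a balanced pair exists. If all the matrices have size at most $N$, there is one in which $\mu_+$ is carried by at most $N$ points.
\end{lemma}

\begin{proof}
Put $\phi_i=\sum_{a\in I_i}g'_a$. To a node $u$ with $\phi_i(u)>0$ assign the point
\[
\xi_i(u)=\big(g'_a(u)/\phi_i(u)\big)_{a\in I_i}
\]
of a simplex. Let $\rho_i$ be the image under $\xi_i$ of the measure with weights $\phi_i(u)^2$. For $i\ge1$, let $\gamma_i$ be the image under $(\xi_0,\xi_i)$ of the measure on pairs of nodes with weights $\phi_0(u)C'_{uu'}\phi_i(u')$. All total masses tend to $1$. Pass to a subsequence along which these measures converge weakly, and use the same names for the limits.

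\emph{The limit points are evaluations.} We have $\int\xi_a\xi_{a'}\,d\rho_i=M_0(a,a')$ for $a,a'\in I_i$. Hence every linear relation between these ports holds almost surely between the coordinates of $\xi$. So $\xi$ defines a linear functional on $V_i$ that is nonnegative on the ports and equals $1$ on the constant $1$. Also $\xi_a\xi_{a'}=0$ almost surely whenever $g_ag_{a'}=0$.

For $i\ge1$, it follows that exactly one box indicator has value $1$ and the others have value $0$. The coordinate ports then show that the functional is evaluation at a point $z$ of that box. In the same way, under $\rho_0$ the functional is evaluation at a point $(z_1,z_2,z_3,\alpha,\beta)$ of $K_\star^3\times\{0,1\}^2$. By \eqref{bigM}, the triple lies in $\Omega_+$ when $(\alpha,\beta)=(1,0)$, and in $\Omega_-$ when $(\alpha,\beta)=(0,1)$. The second moments show that both events have probability $\varepsilon$. Let $\mu_+$ and $\mu_-$ be the two conditional laws of the triple.

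\emph{The marginals agree.} Fix $i\ge1$. Convergence of the moments gives
\[
\|C'\phi_i-\phi_0\|\to0,\qquad
\|C'\phi_0-\phi_1-\phi_2-\phi_3\|\to0,\qquad
\ip{\phi_i}{\phi_j}\to0\quad(j\ne i).
\]
Since the $\phi_j$ are nonnegative, $\gamma_i$ has marginals $\rho_0$ and $\rho_i$. For $\ell\in V_i$ we therefore have
\[
\int\big(\ell(z_i)-\ell(z)\big)^2d\gamma_i
=\|\ell(z_i)\|^2+\|\ell\|^2-2\ip{\ell(z_i)}{C\ell}=0,
\]
where the middle expression is computed in the core. Thus $z=z_i$ almost surely under $\gamma_i$.

Write $\alpha-\beta$ as a combination of ports in $V_0$, and let $w$ be the same combination of the $g'_a$. Since $C(\alpha-\beta)=0$, we have $\|C'w\|\to0$. For every continuous function $\chi$ on the $i$-th simplex,
\[
\int(\alpha-\beta)\,\chi(\xi_i)\,d\gamma_i=\lim\ip{C'w}{\phi_i\,\chi(\xi_i)}=0 .
\]
Together with $z=z_i$, this says that $\mu_+$ and $\mu_-$ have the same $i$-th marginal.

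Finally, a weak limit of measures carried by at most $N$ points of a simplex is carried by at most $N$ points.
\end{proof}

\subsection*{S3. The comb}

Put $p_a=4^{m+1-a}$ for $1\le a\le m$, and set $L=2p_1$ and $n=(m+1)L$. The \emph{comb} is the following rooted tree with unit weights, together with a loop of weight $1$ at the root.
\begin{itemize}
\item The \emph{trunk} is a path of agents of kind $1$ at depths $1,\dots,n$. The root has depth $1$.
\item \emph{Tooth} $a$ is a path attached to the trunk at depth $aL$. It consists of $p_a$ agents of kind $2$, followed by $n-aL-p_a$ agents of kind $1$.
\end{itemize}
Both runs of each tooth have positive even length, and all leaves have depth $n$.

Give every node of the core kind $2$, and join the leaf of tooth $a$ to the core with weight vector $g_a$. Let $v$ be the unit vector at the root. We call the result the \emph{reference network}, and define $R$ to be its series \eqref{series}. The comb has norm at most $3$, and $\sum_a\|g_a\|^2\le20$. Hence the reference network has $\|A\|\le8$.

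The span of the comb and $\mathcal V$ is invariant under $A$, $P_1$ and $P_2$. On this span these operators have computable rational matrices that do not depend on $\mu_\pm$. Thus $R$ is a computable element of $\mathbb Q(f_1,f_2)$, and its degree is bounded independently of $z_0$. It is defined even when no balanced pair exists: take $\mu_+=\mu_-=\delta_{(\star,\star,\star)}$, which gives a finite reference network whose port weights may be negative.

The next lemma shows that the response alone determines the comb. Its proof is a two-variable form of the Lanczos process.

\begin{lemma}\label{comb}
Consider a real inner product space with a symmetric operator $A$, complementary orthogonal projections $P_1,P_2$, and a vector $v$. Call a vector a \emph{word} if it is obtained from $v$ by applying a product of $A$, $P_1$ and $P_2$. Suppose that any two words have nonnegative inner product, and that the series \eqref{series} agrees with $R$ up to total degree $2n+3$. Then the words
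\begin{equation}\label{word}
w_a=P_2A\,(P_1A)^{n-aL-p_a}\,(P_2A)^{p_a}\,(P_1A)^{aL-1}v
\end{equation}
satisfy $\ip{w_a}{(P_2AP_2)^jw_{a'}}=M_j(a,a')$ for $j=0,1,2$.
\end{lemma}

\begin{proof}
For a node $b$ of the comb at depth $k$, let its \emph{height} $h(b)$ be the number of agents of kind $2$ on the path from the root to $b$, including $b$. Put $f^b=f_1^{k-h(b)}f_2^{h(b)}$. At a fixed depth the heights are distinct, and each nonzero height is at least four times every smaller one. Consequently:
\begin{quote}
$(*)$ At a fixed depth, the sums $h(b)+h(b')$ over unordered pairs, with repetition allowed, differ by at least the smallest nonzero height.
\end{quote}

\emph{Step 1: recovering the comb.} We prove the following by induction on $k\le n$. There are orthonormal vectors $e_b$, one for each node of depth at most $k$, such that $e_b$ lies in the range of the projection of its kind, $v=e_{\rm root}$, and
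\[
Ae_b=\sum_{b'\sim b}e_{b'}\qquad\text{whenever $b$ has depth less than $k$.}
\]
For $k=1$, the linear terms of the series give $\|P_1v\|=1$ and $P_2v=0$.

Assume the claim for $k$. The vector $\eta=(FA)^{k-1}Fv$ is the same combination of the $e_b$ as in the reference network. A node $b$ of depth $k$ has coefficient $f^b$ in it. The part of degree $2k$ of the series is $\ip{\eta}{A\eta}$, and all its terms that involve a node of smaller depth are already known. By $(*)$, every $\ip{e_b}{Ae_{b'}}$ at depth $k$ therefore has its reference value. Hence
\begin{equation}\label{resid}
Ae_b=e_{b^-}+r_b ,
\end{equation}
where $b^-$ is the parent of $b$ (the root is its own parent), and $r_b$ is orthogonal to all the vectors constructed so far. The vectors $r_b^c=P_cr_b$ are orthogonal to them as well. This argument also applies when $k=n$.

Now let $k<n$. The part of degree $2k+1$ is $\ip{A\eta}{FA\eta}$. Removing its known terms and writing $y=f_2/f_1$, we find that
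\begin{equation}\label{poly}
\Big\|\sum_by^{h(b)}r_b^1\Big\|^2+y\,\Big\|\sum_by^{h(b)}r_b^2\Big\|^2
\end{equation}
is the same polynomial as in the reference network. The sums run over depth $k$. It suffices to show that the $r_b^c$ have their reference inner products. The nonzero ones are then the required vectors at depth $k+1$.

If no node of depth $k$ has height $1$, then by $(*)$ different inner products in \eqref{poly} multiply different powers of $y$, and we are done.

Otherwise $k=aL+1$ for some $a$. Index the residuals by their heights, which are $0$, $1$ and $p_{a-1},\dots,p_1$. The latter are at least $16$. The first four coefficients of \eqref{poly} give
\begin{equation}\label{four}
\|r_0^1\|^2=1,\quad
2\ip{r_0^1}{r_1^1}+\|r_0^2\|^2=0,\quad
\|r_1^1\|^2+2\ip{r_0^2}{r_1^2}=0,\quad
\|r_1^2\|^2=1 .
\end{equation}
Here we use positivity. The word $w=(P_1A)^{k-2}v$ is the trunk vector at depth $k-1$ plus a combination of shallower trunk vectors. Hence $P_2AP_1Aw$ is $r_0^2$ plus a combination of first nodes of teeth. Likewise $P_2AP_2Aw$ is $r_1^2$ plus a combination of second nodes of earlier teeth. The inner product of these two words is $\ip{r_0^2}{r_1^2}$, which is therefore nonnegative. The third equation in \eqref{four} gives $r_1^1=0$, and the second then gives $r_0^2=0$.

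For each remaining height $p$, the coefficient of $y^{2p+1}$ is $\|r_p^2\|^2$, and its reference value is zero. The only vectors left are $r_0^1$, $r_1^2$ and the $r_p^1$. Their inner products in \eqref{poly} multiply different powers of $y$, so they have their reference values. This completes the induction.

\emph{Step 2: recovering the moments.} Let $A'$ be the compression of $A$ to the orthogonal complement of all the $e_b$. For leaves $b,b'$, define
\[
\Gamma_{bb'}=\sum_{j\ge0}\ip{r_b}{F(A'F)^jr_{b'}},
\]
using \eqref{resid}. This matrix of series is symmetric. The series \eqref{series} is a sum over walks on the comb from the root to itself, in which a jump from leaf $b$ to leaf $b'$ is allowed and has weight $\Gamma_{bb'}$. A walk with a jump visits at least $2n$ nodes of the comb. Equality holds only if it goes straight down, jumps once, and comes straight back.

Suppose that $\Gamma$ first differs from its reference value in degree $j\le3$, by a homogeneous matrix $\Delta$. Then the two series \eqref{series} differ in degree $2n+j$ by $\sum f^bf^{b'}\Delta_{bb'}$. The nonzero heights of the leaves are at least $4$, so by $(*)$ different unordered pairs contribute different monomials. This forces $\Delta=0$, a contradiction. Thus $\Gamma$ has its reference value up to degree $3$.

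Write $r_{(a)}$ for the residual at the leaf of tooth $a$. The terms of degree $1$ give $P_1r_{(a)}=0$. The operator $A$ maps comb vectors of kind $2$ into the span of the comb, so $P_2A'P_2=P_2AP_2$ on its orthogonal complement. The coefficients of $f_2^{j+1}$ now give
\[
\ip{r_{(a)}}{(P_2AP_2)^jr_{(a')}}=M_j(a,a')\qquad(j=0,1,2).
\]

\emph{Step 3: the residuals are words.} We show that $w_a=r_{(a)}$ by reading \eqref{word} from the right. The first $aL-1$ steps stay on the trunk, and the next step enters the teeth $a'\le a$. After $p_a$ steps of kind $2$, the vector is supported at even positions at most $p_a$ of their runs of kind $2$. Such a run can be left only from its first or last position. Since $p_{a'}>p_a$ for $a'<a$, only the end of the run in tooth $a$ survives the next step. The following run has even length, so the same argument shows that only its leaf survives the final factor $P_2A$. Exactly one walk reaches that leaf, so $w_a=P_2r_{(a)}=r_{(a)}$.
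\end{proof}

\subsection*{S4. Proof of Theorem~\ref{orbit}}

Let $R$ be as in S3, and put $q_0=2n+4$.

\emph{Necessity.} Suppose that a sequence of stable weighted networks approaches $R$. For real $s\ge0$, the matrix $F(s)A$ is nonnegative. Its spectral radius is an eigenvalue, depends continuously on $s$, and tends to zero as $s\to\infty$. Stability therefore forces it to be less than $1$. In particular, \eqref{series} converges at $s=0$.

The terms of this series are nonnegative, and its sums $\bar S(0)$ are bounded along the sequence. Hence each $\ip{v}{A^kv}$ is bounded, and so is the inner product of any two given words. Pass to a subsequence along which all these inner products converge. The limits define a positive semidefinite form on formal combinations of words, for which $A$, $P_1$ and $P_2$ are symmetric. The operators thus preserve the null space of the form. The quotient is an inner product space in which any two words have nonnegative inner product.

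Let $G$ be the series \eqref{series} of this space. It converges at $(f_1(0),f_2(0))$. For large real $s$ we have $f_c(s)\le f_c(0)/2$, so dominated convergence gives
\begin{equation}\label{ident}
(G-R)(f_1(s),f_2(s))=0 .
\end{equation}
We claim that $G$ and $R$ agree up to degree $2n+3$.

In case (i), suppose that $G-R\ne0$, and let $j$ be the least power of $f_2$ that occurs in it. The terms with this power sum to $e^{-j\tau s}$ times a nonzero analytic function of $f_1(s)$, which decays at most polynomially. The other terms are $O(e^{-(j+1)\tau s})$. This contradicts \eqref{ident}.

In case (ii), the monomial $f_1^if_2^j$ decays like $s^{-q(i+j)-j}$. For $i+j<q$, the numbers $q(i+j)+j$ are distinct and less than $q^2$. The rest of the series is $O(s^{-q^2})$. Hence all coefficients of $G-R$ with $i+j<q$ vanish, and the claim follows from $q\ge2n+4$.

Lemma~\ref{comb} now applies. In the finite networks, let $g'_a$ be the word \eqref{word} and let $C'=P_2AP_2$. These have nonnegative entries and satisfy the hypothesis of Lemma~\ref{rigid}. So a balanced pair exists, and by Lemma~\ref{balance} the orbit stays in $K$. This proves (a). If infinitely many of the networks have size at most $N$, apply the argument to those networks. Lemmas~\ref{rigid} and~\ref{balance} then give $N\ge|O|$, which is the lower bound in (b).

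\emph{Sufficiency.} Suppose that the orbit stays in $K$, and build the reference network from the balanced pair of Lemma~\ref{balance}. It is countable, has nonnegative weights, satisfies $\|A\|\le8$, and has response $R$. If $O$ is finite, the network is finite, and it is stable because $|f_c|\le1/10$. This proves (c).

In general, the restrictions of $A$ to an increasing sequence of finite sets that exhausts the nodes converge strongly to $A$. Each coefficient of their series therefore converges to that of $R$. Fix one such restriction containing the root, and call it $A$ again. Choose a unit vector $v'$ close to $v$, with positive entries whose squares are rational. Because of the loop at the root, $\ip{v'}{Av'}$ is close to $1$.

Replace each node $u$ by a class of $N(v'_u)^2$ agents of the same kind, for suitable large $N$. Join two distinct agents in classes $u$ and $u'$ independently with probability $\theta a_{uu'}/(v'_uv'_{u'})$, where $\theta>0$ is fixed and small enough. Let $J$ be the isometry that sends the basis vector of $u$ to the normalized indicator of its class. Then $Jv'=N^{-1/2}(1,\dots,1)^T$, and the expected adjacency matrix agrees with $N\theta JAJ^T$ off the diagonal.

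The centered adjacency matrix $X$ satisfies $\E\operatorname{tr}X^4=O(N^3)$, so $\|X\|=o(N)$ with probability tending to one. It follows that $\kappa/(N\theta)\to\ip{v'}{Av'}$ in probability. The adjacency matrix divided by $\kappa$ is thus
\[
\frac{JAJ^T}{\ip{v'}{Av'}}+o(1)
\]
in operator norm.

Let the restriction grow, let $v'\to v$, and take $N$ large enough at each stage. We obtain plain networks whose interaction matrices have norm at most $9$ and whose series converge to $R$ coefficient by coefficient. Since $|f_c|\le1/10$, these networks are stable and the tails of their series are uniformly small. The convergence is therefore uniform on $\operatorname{Re}s\ge0$. The class of the root has kind $1$ and contains a fraction of the agents that tends to one. This completes the proof of (b). \qed

\begin{thebibliography}{99}

\bibitem{anderson} P. W. Anderson, ``More is different,'' \emph{Science}, vol. 177, 1972.

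\bibitem{gao} J. Gao, B. Barzel, and A.-L. Barab\'asi, ``Universal resilience patterns in complex networks,'' \emph{Nature}, vol. 530, 2016.

\bibitem{laurence} E. Laurence, N. Doyon, L. J. Dub\'e, and P. Desrosiers, ``Spectral dimension reduction of complex dynamical networks,'' \emph{Phys. Rev. X}, vol. 9, 2019.

\bibitem{angulo} M. T. Angulo, G. Lippner, Y.-Y. Liu, and A.-L. Barab\'asi, ``Sensitivity of complex networks,'' arXiv:1610.05264, 2016.

\bibitem{gu} M. Gu, C. Weedbrook, \'A. Perales, and M. A. Nielsen, ``More really is different,'' \emph{Physica D}, vol. 238, 2009.

\bibitem{cubitt} T. S. Cubitt, D. Perez-Garcia, and M. M. Wolf, ``Undecidability of the spectral gap,'' \emph{Nature}, vol. 528, 2015.

\bibitem{berger} R. Berger, ``The undecidability of the domino problem,'' \emph{Mem. Amer. Math. Soc.}, no. 66, 1966.

\bibitem{ls} L. Lov\'asz and B. Szegedy, ``Finitely forcible graphons,'' \emph{J. Combin. Theory Ser. B}, vol. 101, 2011.

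\bibitem{hn} H. Hatami and S. Norine, ``Undecidability of linear inequalities in graph homomorphism densities,'' \emph{J. Amer. Math. Soc.}, vol. 24, 2011.

\bibitem{brw} G. Blekherman, A. Raymond, and F. Wei, ``Undecidability of polynomial inequalities in weighted graph homomorphism densities,'' arXiv:2207.12378, 2022.

\bibitem{br} G. Blekherman and A. Raymond, ``A path forward: tropicalization in extremal combinatorics,'' arXiv:2108.06377, 2021.

\bibitem{bf} L. Benvenuti and L. Farina, ``A tutorial on the positive realization problem,'' \emph{IEEE Trans. Automat. Control}, vol. 49, 2004.

\bibitem{slofstra} W. Slofstra, ``The set of quantum correlations is not closed,'' \emph{Forum Math. Pi}, vol. 7, 2019.

\bibitem{cs} A. Coladangelo and J. Stark, ``An inherently infinite-dimensional quantum correlation,'' \emph{Nature Commun.}, vol. 11, 2020.

\bibitem{moore} C. Moore, ``Unpredictability and undecidability in dynamical systems,'' \emph{Phys. Rev. Lett.}, vol. 64, 1990.

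\bibitem{kcg} P. Koiran, M. Cosnard, and M. Garzon, ``Computability with low-dimensional dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol. 132, 1994.

\end{thebibliography}

\end{document}
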